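\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Independence of Approximate Clones:\\ One Symmetric Counterexample for Three Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two candidates are approximate clones when almost all voters rank them side by side. A voting rule is weakly independent of approximate clones if some member of each such pair can withdraw without affecting the outcome. \citet{del} proved that, with four or more candidates, IRV, Ranked Pairs and Schulze fail this axiom for every positive tolerance.

We give a simpler proof, in which one profile serves for all three rules. It has two pairs of approximate clones and a cyclic symmetry, and the two pairs make incompatible demands on the winner. The winner of the full election is therefore never computed: everything reduces to one three-way contest without a majority cycle. The same profile shows that every anonymous and neutral rule that agrees with majority voting on two candidates fails the axiom, for every positive tolerance, on some election with three or four candidates, when tied outcomes are taken into account.
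\end{abstract}

\section{Introduction}

A candidate should neither gain nor lose from the entry of a near-identical rival. \citet{tideman} formalized this wish as \emph{independence of clones}, an axiom about candidates that all voters rank consecutively. It is a standard argument in favor of Instant Runoff Voting (IRV), of Ranked Pairs with suitable tie-breaking \citep{zavist}, and of the rule of \citet{schulze}. Yet the axiom says nothing about two candidates once a single voter separates them.

\citet{del} asked how much of the guarantee survives when a small share of the voters do so. His main theorem (Theorem~4.4 in his paper) is that with $m\ge4$ candidates, the three rules fail even a weak form of the axiom, however small this share is allowed to be. His proof builds two profiles, one for IRV and one for the other two rules. It then evaluates each rule on the full profile and after each of the two possible withdrawals. This makes nine outcomes to determine, including those of Ranked Pairs and Schulze on a weighted four-candidate graph with several cycles. Is there one reason for all three failures?

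\subsection{Our contributions}

We give such a reason. Place four candidates $a,b,c,d$ around a circle. Suppose that opposite candidates are approximate clones, and that whenever one of the four withdraws, the next one on the circle wins. The axiom applied to $\{a,c\}$ says that the full election is won by $b$ or $d$. Applied to $\{b,d\}$, it says that it is won by $c$ or $a$. No outcome meets both demands.

After the definitions in Sections~\ref{sec:prelim} and~\ref{sec:approx}, we realize this situation in Section~\ref{sec:indep} with the rotations of two rankings. By symmetry, only one withdrawal has to be examined. It leaves no majority cycle, so Ranked Pairs and Schulze are settled together by the signs of the margins. This proves the full theorem, for all three rules, both measures of proximity and every $m\ge4$ (Theorem~\ref{thm:main}). The proof uses nothing beyond the definitions.

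Three complements follow, none of which is needed for that proof. Changing four multiplicities gives a common counterexample with unique winners (Proposition~\ref{prop:unique}). The symmetric profile rules out every anonymous and neutral extension of majority voting, if the axiom is required on all profiles with three or four candidates (Theorem~\ref{thm:general}). For completeness, we also give a short proof of Delemazure's companion result on three-candidate profiles with a unique winner (Theorem~\ref{thm:three}).

\subsection{Related Work}

The closest work is that of \citet{del}, to whom the axiom and the statements of Theorems~\ref{thm:main} and~\ref{thm:three} are due. We know of no other proof of these theorems. Two of our ingredients have antecedents in his paper. His example for Ranked Pairs contains a majority $4$-cycle on which the approximate clones are opposite. His proof for the strong form of the axiom (his Theorem~4.2) uses two overlapping pairs among three candidates to exclude each possible winner. What we add is to make both diagonals of the $4$-cycle approximate clones, in a symmetric way. His paper also reports an example of Ratip Emin Berker in which IRV fails the weak axiom with three candidates because of a tie. That example has a Condorcet winner and does not apply to the other two rules.

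Canceling margins with reversed rankings is a classical device, used by \citet{mcgarvey}. So is the use of a cyclic profile to force a tie under anonymity and neutrality \citep[see][]{moulin}. The deletion measure below appears under other names in the work of \citet{janeczko} and \citet{faliszewski}, who study how to detect imperfect clones. \citet{holliday} show that Ranked Pairs and Schulze fail \emph{immunity to spoilers}, a different axiom that does not ask the spoiler to resemble another candidate.

\section{Preliminaries}\label{sec:prelim}

A \emph{profile} $P$ lists the strict rankings of $n$ voters over a set $C$ of $m$ candidates. We write $\sigma_i(x)$ for the position at which voter $i$ places $x$, and $P_{-x}$ for the profile left when $x$ is deleted. The \emph{margin} $M_{x,y}$ is the number of voters who rank $x$ above $y$ minus the number who rank $y$ above $x$. We say that $x$ \emph{beats} $y$ if $M_{x,y}>0$. A \emph{voting rule} $f$ assigns to each profile a non-empty set $f(P)\subseteq C$ of winners.

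\begin{definition}
The three rules under study are the following.
\begin{itemize}
\item \emph{IRV} repeatedly deletes a candidate with the fewest first places, until only the winner is left.
\item \emph{Ranked Pairs} goes through the ordered pairs $(x,y)$ from the largest margin to the smallest, and keeps the edge $x\to y$ unless it closes a cycle with the edges already kept. It elects the top of the resulting order.
\item \emph{Schulze} measures the strength of a path of candidates by its smallest margin. With $S_{x,y}$ the largest strength of a path from $x$ to $y$, it elects each $x$ such that $S_{x,y}\ge S_{y,x}$ for all $y\ne x$.
\end{itemize}
\end{definition}

As in \citet{del}, a candidate is a winner if it wins under some way of breaking ties. With two candidates, each of these rules is \emph{majority voting}: the winners are the candidates that are not beaten.

\section{Approximate Clones}\label{sec:approx}

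The distance from being clones can be measured by the number of voters who separate a pair, or by the number of adjacent swaps needed to bring it together.

\begin{definition}
Distinct candidates $x$ and $y$ are \emph{$\alpha$-deletion clones} if $|\sigma_i(x)-\sigma_i(y)|>1$ for at most $\alpha n$ voters $i$. They are \emph{$\beta$-swap clones} if $\sum_{i}\bigl(|\sigma_i(x)-\sigma_i(y)|-1\bigr)\le\beta n$.
\end{definition}

The two measures agree when no voter puts more than one candidate between $x$ and $y$. This holds for every pair to which we apply the axiom below, so each proof covers both measures.

\section{Independence of Approximate Clones}\label{sec:indep}

\begin{definition}[\citealp{del}]\label{def:weak}
A rule $f$ is \emph{weakly independent} of $\alpha$-deletion clones (resp.\ $\beta$-swap clones) if, whenever $x$ and $y$ are such clones in a profile $P$, some $P'\in\{P_{-x},P_{-y}\}$ satisfies both of the following conditions:
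\begin{enumerate}
\item[(1)] $f(P)\setminus\{x,y\}=f(P')\setminus\{x,y\}$;
\item[(2)] $f(P)$ meets $\{x,y\}$ if and only if $f(P')$ does.
\end{enumerate}
\end{definition}

In particular, if $f(P')=\{z\}$ with $z\notin\{x,y\}$, the two conditions say that $f(P)=\{z\}$.

\subsection{Four or more candidates}

\begin{theorem}[\citealp{del}, Theorem~4.4]\label{thm:main}
Let $m\ge4$ and $\alpha,\beta>0$. On profiles with $m$ candidates, each of IRV, Ranked Pairs and Schulze fails weak independence of $\alpha$-deletion clones and weak independence of $\beta$-swap clones.
\end{theorem}

\begin{proof}
Let $f$ be one of the three rules, and choose an integer $k\ge1$ with $1/(k+1)\le\min(\alpha,\beta)$. Let $P$ be the following profile, where the other $m-4$ candidates, called \emph{fillers}, end every ranking in one fixed order:
\begin{align*}
k:~& a\succ c\succ b\succ d & 1:~& a\succ b\succ c\succ d\\
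k:~& b\succ d\succ c\succ a & 1:~& b\succ c\succ d\succ a\\
k:~& c\succ a\succ d\succ b & 1:~& c\succ d\succ a\succ b\\
k:~& d\succ b\succ a\succ c & 1:~& d\succ a\succ b\succ c
\end{align*}
The rotation $\rho\colon a\mapsto b\mapsto c\mapsto d\mapsto a$ permutes the rows cyclically. The pairs $\{a,c\}$ and $\{b,d\}$ are adjacent in the left column and one swap from adjacent in the right column. As $n=4k+4$, both pairs are $1/(k+1)$-deletion clones and $1/(k+1)$-swap clones.

We claim that $f(P_{-d})=\{a\}$. In $P_{-d}$, the left column consists of two pairs of opposite rankings of $a,b,c$, which cancel. The right column gives
\[
M_{a,b}=M_{b,c}=2,\qquad M_{a,c}=0.
\]
\begin{itemize}
\item \emph{IRV.} The fillers have no first places and leave first. Since $a,b,c$ have $k+2$, $2k+1$ and $k+1$ first places, $c$ leaves next. Then $a$ beats $b$.
\item \emph{Ranked Pairs and Schulze.} In the list $a,b,c$ followed by the fillers, each candidate beats the next, and none beats an earlier one. So Ranked Pairs keeps every edge of positive margin and returns this list, and $S_{a,y}>0\ge S_{y,a}$ for all $y\ne a$.
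\end{itemize}
This proves the claim. The three rules ignore the names of voters and candidates, so rotating gives
\[
f(P_{-a})=\{b\},\qquad f(P_{-b})=\{c\},\qquad f(P_{-c})=\{d\},\qquad f(P_{-d})=\{a\}.
\]
Weak independence for $\{a,c\}$ requires $f(P)$ to be $\{b\}$ or $\{d\}$. For $\{b,d\}$, it requires $f(P)$ to be $\{c\}$ or $\{a\}$. These requirements are incompatible.
\end{proof}

\subsection{Two further uses of the profile}

By symmetry, $a,b,c,d$ are tied in $P$. The proof never uses this tie, and no way of resolving it avoids the contradiction. We can also remove it. Following \citet{del}, call a profile \emph{$f$-simple} if $f$ elects exactly one candidate in it.

\begin{proposition}\label{prop:unique}
For all $m\ge4$ and $\alpha,\beta>0$, the failures in Theorem~\ref{thm:main} are all witnessed by one profile $Q$ and one pair $\{a,c\}$ such that $Q$, $Q_{-a}$ and $Q_{-c}$ are simple for all three rules.
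\end{proposition}

\begin{proof}
Obtain $Q$ from $P$ by giving the right column the multiplicities $4,3,3,2$, from top to bottom. Take $k\ge3$ with $3/(k+3)\le\min(\alpha,\beta)$, so that $a$ and $c$ are $\alpha$-deletion and $\beta$-swap clones. The left column still cancels, and
\[
M_{a,b}=M_{b,c}=6,\quad M_{c,d}=8,\quad M_{d,a}=4,\quad M_{a,c}=0,\quad M_{b,d}=2.
\]
It suffices to show that $f(Q)=\{a\}$ and that $f(Q_{-x})=\{\rho(x)\}$ for $x\in\{a,b,c,d\}$.

In $Q_{-x}$, the candidates $\rho(x)$ and $\rho^2(x)$ have at least $k+5$ and $2k+2$ first places respectively, while $\rho^3(x)$ has at most $k+4$. So IRV deletes the fillers, then $\rho^3(x)$, and elects $\rho(x)$. In $Q$ it deletes the fillers and then $d$, so it elects $a$.

For the other two rules, suppose that the candidates are listed so that each has margin greater than $t\ge0$ over the next, and at most $t$ over every earlier one. As in the case $t=0$ above, Ranked Pairs keeps all edges of margin greater than $t$ and returns the list. Its head $u$ satisfies $S_{u,y}>t\ge S_{y,u}$ for all $y\neq u$, so it is also the only Schulze winner. With the fillers last, apply this to $\rho(x),\rho^2(x),\rho^3(x)$ in $Q_{-x}$ with $t=2$, and to $a,b,c,d$ in $Q$ with $t=4$.
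\end{proof}

If we use the tie instead of removing it, the details of the rule cease to matter. A rule is \emph{anonymous} if reordering the voters leaves the winners unchanged, and \emph{neutral} if renaming the candidates renames the winners accordingly.

\begin{theorem}\label{thm:general}
Let $f$ be an anonymous and neutral rule that agrees with majority voting on two candidates. For every $\alpha>0$ (resp.\ $\beta>0$), $f$ fails weak independence of $\alpha$-deletion clones (resp.\ $\beta$-swap clones) on some profile, not necessarily $f$-simple, with three or four candidates.
\end{theorem}

\begin{proof}
Suppose not, and take the profile $P$ of Theorem~\ref{thm:main} with $m=4$. The set $f(P)$ is non-empty and invariant under $\rho$, so every candidate wins. By Definition~\ref{def:weak}, we can delete one of $b,d$ so that every remaining candidate still wins. This does not move $a$ and $c$ further apart in any ranking, so we can next delete one of $a,c$ with the same effect. The two candidates left both win. But they are neighbors on the circle $a,b,c,d$, so one beats the other by a margin of $2$, a contradiction.
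\end{proof}

\subsection{Three candidates}

We end with the positive side of the picture. The count for IRV below is a condensed form of Delemazure's, and the final example is his.

\begin{theorem}[\citealp{del}, Theorem~4.5]\label{thm:three}
On $f$-simple profiles with three candidates, $f$ is weakly independent of $\alpha$-deletion clones for every $\alpha\ge0$ when $f$ is Ranked Pairs or Schulze, and exactly for $\alpha\le1/3$ when $f$ is IRV. The same thresholds hold for $\beta$-swap clones.
\end{theorem}

\begin{proof}
Let $a,b$ be the approximate clones and $c$ the third candidate. Either deletion leaves a majority vote, so it suffices to show that (i) if $c$ is the unique winner, it beats $a$ or $b$, and (ii) if $c$ is unbeaten, it is a winner.

Under Ranked Pairs and Schulze, every unbeaten candidate $u$ is a winner. Indeed, $S_{u,y}\ge0\ge S_{y,u}$ for all $y\ne u$, and Ranked Pairs keeps all edges out of $u$ when ties are broken in their favor. This gives (ii). It also gives (i), because if $c$ beats neither $a$ nor $b$, one of these two is unbeaten.

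Under IRV, (i) holds because a unique winner beats its opponent in the last round. For (ii), let $\alpha\le1/3$, and let $c$ be unbeaten, with $p$ first places and $q$ last places. Then
\[
2(p-q)=M_{c,a}+M_{c,b}\ge0\qquad\text{and}\qquad p+q\ge(1-\alpha)n\ge 2n/3,
\]
so $p\ge n/3$. With ties broken in its favor, $c$ survives the first round and wins the second.

For $\alpha>1/3$, take $k\ge1$ with $(k+1)/(3k+1)\le\alpha$ and the profile
\begin{align*}
k:~& a\succ b\succ c & k+1:~& a\succ c\succ b & 2k:~& c\succ a\succ b\\
k:~& b\succ a\succ c & k+1:~& b\succ c\succ a
\end{align*}
Here $a$ and $b$ are $\alpha$-deletion clones, and IRV deletes $c$ and elects $a$ alone. Since $M_{c,a}=M_{c,b}=0$, either deletion makes $c$ a winner, against condition~(1).
\end{proof}

\section{Discussion and Further Remarks}

The three failures in Theorem~\ref{thm:main} have a common cause, which does not depend on how a rule resolves majority cycles. The proof applies unchanged to any anonymous and neutral rule that elects $a$ alone in $P_{-d}$, a profile whose majority relation is acyclic and in which $a$ is the only unbeaten candidate.

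\citet{del} asks whether some sensible rule is independent of approximate clones for a positive tolerance when $m\ge4$. Theorem~\ref{thm:general} gives a partial negative answer for the weak axiom. Its proof relies on tied outcomes, and uses the axiom for three candidates as well as for four. It does not settle the question when the axiom is imposed only for $m\ge4$ or only on simple profiles, or when anonymity or neutrality is dropped.

\end{document}
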